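\documentclass[letterpaper,11pt]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\ve}[2]{\langle #1 , #2 \rangle}
\newcommand{\eqdef}{\stackrel{\text{{\tiny def}}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Exp}{\mathbf{E}}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Nearly Tight Round Complexity of Parallel Block Methods\\ for Sparse L-infinity Regression and Log-Sum-Exp Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study unconstrained minimization of $\max_j (Ax-b)_j$ and of its log-sum-exp smoothing with parameter $\mu$. The matrix $A$ has $n$ column blocks. Every row has at most $\omega$ nonzero blocks, each of Euclidean norm at most one. In one round a method may multiply $\tau$ distinct blocks, and their transposes, by one vector each; all other computation is free. Let $R$ bound the distance to a solution, let $\epsilon$ be the accuracy, and put $\kappa=R^2/(\epsilon\max\{\epsilon,\mu\})$. When $\kappa$ exceeds an absolute constant and blocks of size $\kappa^{1/3}$ are allowed, we show that the number of rounds needed by the best randomized method is
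\[
\frac n\tau+\Big(1+\frac{n^{2/3}\omega^{1/3}}{\tau}\Big)\kappa^{1/3},
\]
up to logarithmic factors, for all $\omega,\tau\le n$. If the blocks are sampled independently of the data, as in the smoothed parallel coordinate descent method of Fercoq and Richt\'arik, the answer is instead $(n/\tau)\kappa^{1/3}$, whatever the value of $\omega$. For $\kappa\ge n/\omega$, the best method has nearly linear speedup up to $n^{2/3}\omega^{1/3}$ processors. The bounds for parallel coordinate descent give linear speedup up to $n/\omega$ processors.
\end{abstract}

\section{Introduction}

When a data matrix is too large for one processor, it is natural to split its columns into blocks and to work on several blocks at a time. Two questions then arise. How many rounds of access to the data are needed, and how many processors can be put to good use? We answer both for the maximum of sparse affine functions and for its entropy smoothing.

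\subsection{Parallel coordinate descent and Nesterov separability}

Fercoq and Richt\'arik \cite{FR} consider functions $\max_{z\in Z}\{\ve{Ax}{z}-g(z)\}$. They call such a function \emph{Nesterov separable of degree $\omega$} if each row of $A$ meets at most $\omega$ of the $n$ blocks. Their smoothed parallel coordinate descent method (SPCDM) applies Nesterov's smoothing \cite{Nes} and then updates $\tau$ random blocks per iteration. Its iteration bound is proportional to $n\beta/\tau$, where $\beta$ comes from an expected separable overapproximation (ESO) \cite{RT}. For the $\tau$-nice sampling, in which all sets of $\tau$ blocks are equally likely, $\beta$ equals $1+\omega\tau/n$ up to logarithmic factors. The bound thus improves linearly in $\tau$ until $\tau\approx n/\omega$.

Two of the three applications in \cite{FR}, L-infinity regression and the logarithm of the exponential loss, have the simplex as their dual set $Z$. We determine how far the bounds for this case can be improved by any method that accesses $A$ through the same block products as SPCDM. The optimal bounds, stated in Section~\ref{sec:contrib}, contain no factor $\beta$. They concern the number of rounds rather than arithmetic cost, and they are sharp when the blocks are large.

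\subsection{Brief literature review}

\textbf{Coordinate methods.} The analysis of \cite{RT} was sharpened in \cite{TTR}. Acceleration \cite{APPROX,HR} replaces $\beta$ by $\sqrt\beta$ and, combined with smoothing, improves the dependence on accuracy from $\epsilon^{-2}$ to $\epsilon^{-1}$. Sidford and Tian \cite{ST} and Carmon et al.\ \cite{CJST} use data-dependent sampling to reduce the running time, again at the rate $\epsilon^{-1}$. Chen, Luo and Zhang \cite{CLZ} prove round lower bounds for smooth problems with partitioned columns, for a restricted class of methods.

\textbf{Products with the whole matrix.} The closest earlier work treats what is for us the case $n=1$, $\mu=0$. Karmarkar, O'Carroll and Sidford \cite{KOS} solve games between a Euclidean ball and a simplex deterministically with $\tilde O(\epsilon^{-2/3})$ products. Kornowski and Shamir \cite{KS} prove a matching deterministic lower bound, and Wu and Fang \cite{WF} prove lower bounds for randomized methods. The exponent $2/3$ is therefore not ours. What is new here is the sharp dependence on $n$, $\omega$ and $\tau$.

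\textbf{Techniques.} Orthogonality of gradients as a source of acceleration goes back to conjugate gradients and to Nemirovski's subspace methods; see \cite{NZ}. Lemma~\ref{lem:move} uses the dyadic argument of Rademacher and Menshov. Related bounds on the movement of dual iterates are used in \cite{KOS} to amortize the cost of learning $A$. Lemma~\ref{lem:probe} is an application of Mendelson's small-ball method \cite{Men}, and Lemma~\ref{lem:monitor} of sketch switching \cite{BJWY}. Our lower bound uses the hidden random matrix method; see \cite{BHSW,DEM}.

\subsection{Contents}

Section~\ref{sec:method} presents the model, the algorithm and the results. Sections~\ref{sec:move} and~\ref{sec:grad} bound the movement of the dual iterates and the size of the block gradients. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:apps} specializes them to two applications.

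\section{A Parallel Block Subspace Method}\label{sec:method}

Throughout, $\|\cdot\|$ is the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\Delta$ is the unit simplex in $\R^m$, $m\ge2$. Square roots and maxima of vectors are taken entrywise. The notation $\tilde O$ hides a fixed power of $\log(2mnR/\epsilon)$.

\subsection{Nonsmooth and smoothed problems}

Fix $\omega,\tau\in[n]$, $\mu\ge0$ and $R,\epsilon>0$.

\begin{enumerate}
\item \textbf{(Objective)} With $d(z)=\log m+\sum_j z_j\log z_j\in[0,\log m]$, let
\[
f_\mu(x)\eqdef\max_{z\in\Delta}\{\ve{Ax-b}{z}-\mu d(z)\},\qquad x\in\R^N .
\]
Thus $f_0(x)=\max_j(Ax-b)_j$, and $f_\mu(x)=\mu\log\big(\frac1m\sum_j e^{(Ax-b)_j/\mu}\big)$ for $\mu>0$.

\item \textbf{(Blocks and sparsity)} We have $A=[A_1,\dots,A_n]$ with $A_i\in\R^{m\times N_i}$, and $x^{(i)}\in\R^{N_i}$ is the $i$-th block of $x$. Let $A_{ji}$ be row $j$ of $A_i$ and $J_j=\{i: A_{ji}\ne0\}$. We assume
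\begin{equation}\label{eq:class}
\|A_{ji}\|\le1,\qquad |J_j|\le\omega\qquad\text{for all }i,j.
\end{equation}

\item \textbf{(Accuracy)} Let $x^*$ minimize $f_\mu$ over $\|x\|\le R$, and let $f^*=f_\mu(x^*)$. An \emph{$\epsilon$-solution} is any $x\in\R^N$ with $f_\mu(x)\le f^*+\epsilon$. This is the usual notion when $f_\mu$ has a global minimizer of norm at most $R$. We put
\[
\kappa\eqdef\frac{R^2}{\epsilon\max\{\epsilon,\mu\}}
\]
and assume $\kappa\ge1$.

\item \textbf{(Rounds)} A method knows $b$, the dimensions and the parameters above. In each \emph{round} it \emph{visits} a set of at most $\tau$ blocks. For every visited block $i$ it chooses $h_i\in\R^{N_i}$ and $y_i\in\R^m$, and receives $A_ih_i$ and $A_i^Ty_i$. It may use randomness and arbitrary exact computation between rounds. The method is \emph{oblivious} if the sequence of visited sets is drawn independently of $A$ and $b$.
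\end{enumerate}

{\footnotesize \emph{Remark:} This is the setup of \cite{FR} with the entropy prox function, $p=1$, unit dual weights and $\Psi\equiv0$. The substitution $x^{(i)}\mapsto (w_i^*)^{1/2}B_i^{1/2}(x^{(i)}-x_0^{(i)})$ turns their norm $\|\cdot\|_{w^*}$ into the Euclidean norm and gives $\|A_{ji}\|\le1$. So $R$ corresponds to $\|x_0-x^*\|_{w^*}$. SPCDM is oblivious and takes two rounds per iteration, one for the block gradients and one to update $Ax$.\par}

\subsection{The algorithm}

Algorithm~\ref{alg} describes one \emph{stage}, which improves the accuracy from $2\epsilon$ to $\epsilon$. It uses the smoothing parameter $\nu=\max\{\mu,\epsilon/(4\log m)\}$, for which
\begin{equation}\label{eq:smooth}
f_\nu\le f_\mu\le f_\nu+\epsilon/4 .
\end{equation}
The stage builds increasing subspaces $V_t=V_t^{(1)}\times\dots\times V_t^{(n)}$. Whenever it adds a vector $h$ to $V^{(i)}$ it also obtains $A_ih$, so $f_\nu$ is known on $V_t$. By the minimax theorem,
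\begin{equation}\label{eq:dual}
F_t\eqdef\inf_{x\in V_t}f_\nu(x)=\max\{-\ve bz-\nu d(z)\;:\;z\in\Delta,\ A^Tz\perp V_t\},
\end{equation}
with $\max\emptyset=-\infty$. When $F_t$ is finite, let $z_t$ be the maximizer and put $g_t=A^Tz_t$. The method knows $z_t$, but it must visit block $i$ to learn $g_t^{(i)}$. Three devices guide the visits.

\begin{itemize}
\item \textbf{Probes.} Block $i$ has a sequence $s_{i1},s_{i2},\dots$ of independent standard Gaussian vectors in $\R^{N_i}$. The first $k_i$ of them have been added to $V^{(i)}$.
\item \textbf{Loads.} The load of $z\in\R^m_+$ on block $i$ is $\ell_i(z)=\sum_{j:\,i\in J_j}z_j$. It is computable, since $A_is_{i1}$ almost surely reveals the nonzero rows of $A_i$. By \eqref{eq:class},
\begin{equation}\label{eq:load}
\ell_i(z)\le\|z\|_1,\qquad \textstyle\sum_i\ell_i(z)\le\omega\|z\|_1 .
\end{equation}
\item \textbf{Monitors.} Block $i$ also has an independent standard Gaussian matrix $G_i\in\R^{N_i\times L}$, for which $A_iG_i$ is known. The number $\|(A_iG_i)^Tz_t\|/\sqrt L$ estimates $\|g_t^{(i)}\|$ without a visit. A \emph{test} of block $i$ is \emph{positive} if this number is at least $2\delta$.
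\end{itemize}

The parameters depend on the number of steps $K$, a power of two, and on a tolerance $\rho\in(0,1)$:
\begin{gather*}
L=\lceil 8\log(2n(K+1)/\rho)\rceil,\qquad \gamma=17\sqrt{\log 2m},\qquad \Lambda=4\epsilon/\nu,\qquad Q=(2+\log_2K)^2(1+\Lambda),\\
\vartheta=\frac{8Q}{K}\Big(1+\frac\omega\tau\Big),\qquad
\delta=\frac{12\gamma\sqrt{\Lambda\omega Q\log(eK)}}{\tau K}.
\end{gather*}

\begin{algorithm}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0$ with $f_\mu(x_0)\le f^*+2\epsilon$
\STATE For all $i$, set $V_0^{(i)}=\mathrm{span}\{x_0^{(i)},s_{i1},\dots,s_{iL}\}$ and $k_i=L$, and draw a monitor $G_i$
\FOR{$t=0,1,\dots,K$}
\STATE \textbf{1.} If $t=K$ or $F_t<f_\mu(x_0)-2\epsilon$, return $x\in V_t$ with $f_\nu(x)\le\max\{F_t,f_\mu(x_0)-2\epsilon\}+\epsilon/4$
\STATE \textbf{2.} Compute $z_t$ and $q_t=\max\{z_0,\dots,z_t\}$
\STATE \textbf{3.} Test blocks $1,\dots,n$ in order, stopping if $\tau$ tests are positive; let $H_t$ be the positive blocks
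\STATE \textbf{4.} Let $P_t$ be the blocks with $\ell_i(q_t)>\vartheta k_i$, or the first $\tau$ of them if there are more
\STATE \textbf{5.} Draw a set $U_t$ from the $\tau$-nice sampling
\STATE \textbf{6.} For $i\in H_t\cup U_t$, compute $g_t^{(i)}$ and add it to $V^{(i)}$
\STATE \textbf{7.} For $i\in H_t\cup P_t$, increase $k_i$ by one and add $s_{ik_i}$ to $V^{(i)}$
\STATE \textbf{8.} For $i\in H_t$, replace $G_i$ by a fresh monitor
\ENDFOR
\end{algorithmic}
\caption{One stage of the parallel block subspace method}\label{alg}
\end{algorithm}

Initialization takes $(2L+1)\lceil n/\tau\rceil$ rounds. Each step takes at most $L+6$ rounds: four for line~6, two for line~7 and $L$ for line~8. We write $k_{it}$ for the value of $k_i$ at the start of step $t$.

\subsection{Contributions}\label{sec:contrib}

\begin{enumerate}
\item \textbf{Complexity.} We prove upper bounds (Theorem~\ref{thm:upper}) and lower bounds (Theorem~\ref{thm:lower}) that agree up to logarithmic factors for all $n$, $\omega$, $\tau$ and $\mu$. The lower bounds need $\kappa$ above an absolute constant and use blocks of size up to $\kappa^{1/3}$. The table lists numbers of rounds without logarithmic factors, with $\beta=1+\omega\tau/n$.\footnote{The bound in \cite{FR} has a level set diameter in place of $R$, and for this value of $\beta$ it assumes a monotonicity test; see \cite{TTR} for refinements. The third row is the cost of $(\sqrt\omega R/\epsilon)^{2/3}$ products with all of $A$, whose rows have norm up to $\sqrt\omega$.}

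\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|}
\hline
SPCDM \cite{FR} & $(n/\tau)\,\beta\kappa$\\
Accelerated parallel coordinate descent \cite{APPROX} & $(n/\tau)\,(\beta\kappa)^{1/2}$\\
Products with the whole matrix \cite{KOS}, $\mu=0$ & $(n/\tau)\,(\omega\kappa)^{1/3}$\\
\hline
Best oblivious method (this paper) & $(n/\tau)\,\kappa^{1/3}$\\
Best method (this paper) & $n/\tau+(1+n^{2/3}\omega^{1/3}/\tau)\,\kappa^{1/3}$\\
\hline
\end{tabular}
\end{center}

For $\kappa\ge n/\omega$, the last row improves on the third by a factor $n^{1/3}$ at $\tau=1$ and by a factor $\omega^{1/3}$ at $\tau=n$.

\item \textbf{Nesterov separability.} For oblivious methods, which include those driven by the uniform samplings of \cite{FR}, the optimal bound does not depend on $\omega$. Its speedup is linear up to $\tau=n$, even for dense matrices. Sparsity helps only when the blocks are chosen adaptively, and it then saves a factor of up to $(n/\omega)^{1/3}$.

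\item \textbf{Useful processors.} For $\kappa\ge n/\omega$, the optimal bound decreases linearly until $\tau\approx n^{2/3}\omega^{1/3}$ and is then constant. This threshold grows with $\omega$: a denser problem needs more visits in total, but no more rounds when all $n$ processors are available.
\end{enumerate}

\section{Movement of the Dual Iterates}\label{sec:move}

By \eqref{eq:smooth} and line~1, a stage that stops at time $t$ returns $x$ with $f_\mu(x)\le\max\{F_t,f^*\}+\epsilon/2$, and an early stop implies $F_t<f^*$. So the stage can fail only on the event
\[
\mathcal F\eqdef\{\text{the stage reaches $t=K$ and } F_K>f^*+\epsilon/2\}.
\]
On $\mathcal F$ the points $z_0,\dots,z_K$ exist, and $F_0-F_K\le2\epsilon$ because $F_0\le f_\mu(x_0)$. Put
\[
h_t=\|\sqrt{z_{t+1}}-\sqrt{z_t}\|,\qquad q_K=\max\{z_0,\dots,z_K\}.
\]
The next lemma shows that all the dual iterates lie below one vector of small mass.

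\begin{lem}\label{lem:move}
On $\mathcal F$ we have $\sum_{t<K}h_t^2\le\Lambda$ and $\|q_K\|_1\le Q$.
\end{lem}

\begin{proof}
Let $t\le t'$. Since $V_t\subseteq V_{t'}$, the midpoint $\bar z=(z_t+z_{t'})/2$ is feasible in \eqref{eq:dual} at time $t$. The Kullback--Leibler divergence satisfies $\KL(z,z')\ge\|\sqrt z-\sqrt{z'}\|^2$, so
\[
F_t\ \ge\ \frac{F_t+F_{t'}}2+\frac\nu2\big(\KL(z_t,\bar z)+\KL(z_{t'},\bar z)\big)\ \ge\ \frac{F_t+F_{t'}}2+\frac\nu4\|\sqrt{z_t}-\sqrt{z_{t'}}\|^2 .
\]
Hence $\|\sqrt{z_t}-\sqrt{z_{t'}}\|^2\le2(F_t-F_{t'})/\nu$. For any partition of $[0,K]$ into intervals with integer endpoints, the squared increments of $\sqrt{z_t}$ therefore sum to at most $\Lambda$. Unit intervals give the first claim.

Let $K=2^a$ and let $\mathcal D$ be the family of dyadic subintervals of $[0,K]$ of length at least one. It consists of $a+1$ partitions. Every interval $[0,t]$ splits into at most $a+1$ members of $\mathcal D$. By the Cauchy--Schwarz inequality, for every row $j$ and every $t$,
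\[
(z_t)_j\le(a+2)\Big((z_0)_j+\sum_{[r,r']\in\mathcal D}\big(\sqrt{z_{r'}}-\sqrt{z_r}\big)_j^2\Big).
\]
The right side does not depend on $t$. Summing over $j$ gives $\|q_K\|_1\le(a+2)(1+(a+1)\Lambda)\le Q$.
\end{proof}

\section{Bounds on the Block Gradients}\label{sec:grad}

We now show that the gradient is small in at least half of the steps. This takes the place of an ESO inequality.

\subsection{Probes and monitors}

We use three standard facts; see \cite{BLM}.
\begin{enumerate}
\item[(a)] \emph{Symmetrization and contraction.} Let $s_a$ be finitely many independent Gaussian vectors, $c_a>0$, and let $\chi$ be $\lambda$-Lipschitz with $\chi(0)=0$. For any bounded family of vectors $v_a(y)$ and independent uniform signs $\sigma_a$,
\[
\Exp\sup_y\sum_ac_a\big[\Exp\chi(\ve{s_a}{v_a(y)})-\chi(\ve{s_a}{v_a(y)})\big]\le2\lambda\,\Exp\sup_y\sum_ac_a\sigma_a\ve{s_a}{v_a(y)}.
\]
\item[(b)] If $\xi_1,\dots,\xi_m$ are centered Gaussians of variance at most one, then $\Exp\max_j|\xi_j|\le\sqrt{2\log2m}$.
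\item[(c)] \emph{Bounded differences.} If $Z$ is a function of independent variables and changing the $a$-th changes $Z$ by at most $c_a$, then $\Prob(Z\ge\Exp Z+r)\le\exp(-2r^2/\sum_ac_a^2)$ for $r>0$.
\end{enumerate}

\begin{lem}\label{lem:probe}
With probability at least $1-\rho$, the following holds for all nonempty $I\subseteq[n]$, all integers $k_i\in[L,L+K]$, $i\in I$, and all $z,z'\in\Delta$. If $A_i^T(z-z')\perp s_{il}$ for all $i\in I$ and $l\le k_i$, then
\[
\min_{i\in I}\|A_i^T(z-z')\|\le\frac{\gamma\,\|\sqrt z-\sqrt{z'}\|}{|I|}\Big(\sum_{i\in I}\frac{\ell_i(z+z')}{k_i}\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Fix $I$ and $(k_i)$, and let $r=|I|$. Define
\[
w_j=\Big(\sum_{i\in I\cap J_j}\frac1{k_i}\Big)^{1/2},\qquad u=\frac{12\sqrt{\log2m}}r,\qquad\chi(a)=\min\{|a|/u,1\}.
\]
Rows with $w_j=0$ vanish on the blocks in $I$ and can be ignored. Let $Y=\{y:\sum_jw_j|y_j|\le1\}$ and
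\[
X(y)=\sum_{i\in I}\frac1{k_i}\sum_{l\le k_i}\chi(\ve{s_{il}}{A_i^Ty}),\qquad Z=\sup_{y\in Y}\big(\Exp X(y)-X(y)\big).
\]
By \eqref{eq:class}, the variable $\xi_j=\sum_{i\in I}k_i^{-1}\sum_{l\le k_i}\sigma_{il}A_{ji}s_{il}$ is centered Gaussian with variance at most $w_j^2$. Facts (a) and (b) give
\[
\Exp Z\le\frac2u\,\Exp\max_j\frac{|\xi_j|}{w_j}\le\frac{2\sqrt{2\log2m}}u\le\frac r4 .
\]
Changing $s_{il}$ changes $Z$ by at most $1/k_i$, and $\sum_{i\in I}\sum_{l\le k_i}k_i^{-2}\le r/L$. By (c), $\Prob(Z\ge r/2)\le e^{-rL/8}$. There are at most $(n(K+1))^r$ choices of $I$ and $(k_i)$ with $|I|=r$. So, except with probability $\sum_{r\ge1}(\rho/2)^r\le\rho$, we have $Z<r/2$ for every choice.

Assume this. A standard normal $\zeta$ has $\Exp\min\{|\zeta|,1\}>1/2$. If $y\in Y$ and $\|A_i^Ty\|\ge u$ for all $i\in I$, then $\Exp X(y)>r/2$, and so $X(y)>0$. But $X$ vanishes on all multiples of $z-z'$. By scaling,
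\[
\min_{i\in I}\|A_i^T(z-z')\|\le u\sum_jw_j|z_j-z_j'|\le u\,\|\sqrt z-\sqrt{z'}\|\Big(2\sum_jw_j^2(z_j+z_j')\Big)^{1/2},
\]
where the last step is the Cauchy--Schwarz inequality. Finally, $\sum_jw_j^2(z_j+z_j')=\sum_{i\in I}\ell_i(z+z')/k_i$ and $12\sqrt2<17$.
\end{proof}

\begin{lem}\label{lem:monitor}
With probability at least $1-\rho$, every positive test has $\|g_t^{(i)}\|\ge\delta$ and every negative test has $\|g_t^{(i)}\|\le4\delta$.
\end{lem}

\begin{proof}
Draw $K+1$ monitors for each block in advance, and fix one of them, $G$. Consider the modified run in which every test with $G$ is declared negative. Monitors are used only in tests, so this run is independent of $G$. It applies $G$ to at most $K$ vectors $g$. By the Chernoff bound for $\chi^2_L$, each of them satisfies $\frac12\|g\|\le\|G^Tg\|/\sqrt L\le2\|g\|$ except with probability $2e^{-L/4}$.

The true run agrees with the modified one up to the first positive test with $G$, after which $G$ is discarded. Hence it applies $G$ only to some of the same vectors. A union bound gives failure probability at most $2nK(K+1)e^{-L/4}\le\rho$.
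\end{proof}

\subsection{Most steps have a small gradient}

Let $\mathcal E$ be the event on which the conclusions of Lemmas~\ref{lem:probe} and~\ref{lem:monitor} hold. Define
\[
v_t\eqdef\sum_{i\in H_t}\|g_t^{(i)}\|^2+\frac n\tau\sum_{i\notin H_t}\|g_t^{(i)}\|^2,\qquad
\bar v\eqdef\frac{28\gamma^2\Lambda\vartheta\log(en)}K+\frac{16n^2\delta^2}\tau .
\]

\begin{prop}\label{prop:most}
On $\mathcal E\cap\mathcal F$, at least $K/2$ of the steps $t<K$ satisfy $v_t\le\bar v$.
\end{prop}

\begin{proof}
For $i\in H_t$, line~6 makes $g_{t+1}^{(i)}$ orthogonal to $g_t^{(i)}$. Therefore $\|g_t^{(i)}\|\le\|A_i^T(z_t-z_{t+1})\|$. Both gradients are orthogonal to the first $k_{it}$ probes of block $i$. Lemma~\ref{lem:probe} thus gives
\begin{equation}\label{eq:key}
\min_{i\in I}\|g_t^{(i)}\|\le\frac{\gamma h_t}{|I|}\Big(\sum_{i\in I}\frac{\ell_i(z_t+z_{t+1})}{k_{it}}\Big)^{1/2},\qquad\emptyset\ne I\subseteq H_t .
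\end{equation}
We discard three kinds of steps.

\emph{(i) Steps with $|H_t|=\tau$.} Let $e_t=\sum_{i\in H_t}2\ell_i(q_K)/k_{it}$. At the steps with $i\in H_t$, the numbers $k_{it}$ are distinct positive integers. By \eqref{eq:load} and Lemma~\ref{lem:move}, $\sum_te_t\le2\omega Q\log(eK)$. If $|H_t|=\tau$, then \eqref{eq:key} with $I=H_t$ gives $\delta\tau\le\gamma h_t\sqrt{e_t}$. By the Cauchy--Schwarz inequality, the number of such steps is at most
\[
\frac\gamma{\delta\tau}\sqrt{2\Lambda\omega Q\log(eK)}=\frac{\sqrt2K}{12}\le\frac K8 .
\]

\emph{(ii) Steps with $\psi_t\ge1$}, where $\psi_t=\max_i\max\{\ell_i(q_t)/\vartheta-k_{it},0\}$. At the steps with $i\in P_t$, the numbers $k_{it}$ are distinct positive integers below $\ell_i(q_K)/\vartheta$. Hence $\sum_t|P_t|\le\omega Q/\vartheta$, and at most $\omega Q/(\vartheta\tau)$ steps have $|P_t|=\tau$.

If $|P_t|<\tau$, every block with $\ell_i(q_t)>\vartheta k_{it}$ receives a probe. Using $q_{t+1}\ge q_t$ and \eqref{eq:load}, we obtain for every step
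\[
\psi_{t+1}\le\psi_t-\mathbf 1\{\psi_t\ge1,\ |P_t|<\tau\}+\frac{\|q_{t+1}\|_1-\|q_t\|_1}\vartheta .
\]
Since $\psi_0\le\|q_0\|_1/\vartheta$ and $\psi_K\ge0$, the indicators sum to at most $Q/\vartheta$. In total, at most $(1+\omega/\tau)Q/\vartheta=K/8$ steps have $\psi_t\ge1$.

\emph{(iii) Steps with $h_t^2>4\Lambda/K$.} By Lemma~\ref{lem:move}, there are at most $K/4$ of these.

At least $K/2$ steps remain; fix one. As $|H_t|<\tau$, all blocks were tested, and so $\|g_t^{(i)}\|\le4\delta$ for $i\notin H_t$. As $\psi_t<1$, we have $\ell_i(z_t)\le2\vartheta k_{it}$ for all $i$. The entrywise inequality $z_{t+1}\le2z_t+2(\sqrt{z_{t+1}}-\sqrt{z_t})^2$ then gives
\[
\ell_i(z_t+z_{t+1})\le3\ell_i(z_t)+2h_t^2\le6\vartheta k_{it}+8\Lambda/K\le7\vartheta k_{it}.
\]
Apply \eqref{eq:key} to the $r$ blocks of $H_t$ with the largest gradients. It shows that the $r$-th largest value of $\|g_t^{(i)}\|^2$ on $H_t$ is at most $28\gamma^2\Lambda\vartheta/(Kr)$. Summing over $r\le|H_t|$ and adding the blocks outside $H_t$ gives $v_t\le\bar v$.
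\end{proof}

\section{Round Complexity}\label{sec:upper}

\begin{prop}[One stage]\label{prop:stage}
There is an absolute constant $C$ such that Algorithm~\ref{alg} returns an $\epsilon$-solution with probability at least $1-3\rho$ whenever
\begin{equation}\label{eq:K}
K^3\ge\frac{C\kappa}{\rho^2}\Big(1+\frac{n^2\omega}{\tau^3}\Big)\log^3(2m)\log^3(2nK).
\end{equation}
\end{prop}

\begin{proof}
Define $\hat g_t$ blockwise: it equals $g_t^{(i)}$ for $i\in H_t$, it equals $\frac n\tau g_t^{(i)}$ for $i\in U_t\setminus H_t$, and it is zero elsewhere. Conditionally on everything that precedes the draw of $U_t$, its mean is $g_t$ and its mean squared norm is $v_t$. Because $V_t$ is a product of subspaces, $\hat g_t\perp V_t$. By line~6, $\hat g_t\in V_{t+1}$. Hence the vectors $\hat g_t$ are pairwise orthogonal.

Let $a_t=1$ if step $t$ passes line~1, $F_t>f^*+\epsilon/2$ and $v_t\le\bar v$. Otherwise let $a_t=0$ and omit the corresponding terms below. The value of $a_t$ is determined before $U_t$ is drawn. Since
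\[
f^*\ge f_\nu(x^*)\ge\ve{Ax^*-b}{z_t}-\nu d(z_t)=\ve{g_t}{x^*}+F_t,
\]
$a_t=1$ implies $-\ve{g_t}{x^*}\ge\epsilon/2$. By unbiasedness and orthogonality,
\[
\frac\epsilon2\,\Exp\sum_ta_t\le-\Exp\Big\langle\sum_ta_t\hat g_t,x^*\Big\rangle\le R\Big(\Exp\sum_ta_t\|\hat g_t\|^2\Big)^{1/2}\le R\sqrt{K\bar v}.
\]
On $\mathcal E\cap\mathcal F$ we have $\sum_ta_t\ge K/2$, by Proposition~\ref{prop:most} and the monotonicity of $F_t$. Markov's inequality gives
\begin{equation}\label{eq:fail}
\Prob(\mathcal F)\le2\rho+\frac{4R}\epsilon\sqrt{\frac{\bar v}K}.
\end{equation}
Substituting $\vartheta$ and $\delta$, and using $\omega/\tau\le n^2\omega/\tau^3$, we get
\[
\bar v\le\frac{2528\,\gamma^2\Lambda Q\log(enK)}{K^2}\Big(1+\frac{n^2\omega}{\tau^3}\Big).
\]
From $\nu\ge\max\{\epsilon,\mu\}/(4\log m)$ we have $\Lambda R^2/\epsilon^2\le16\kappa\log m$ and $\Lambda\le16\log m$. The latter gives $Q=O(\log^2(2K)\log(2m))$. So \eqref{eq:K} makes the last term of \eqref{eq:fail} at most $\rho$.
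\end{proof}

\begin{thm}[Upper bounds]\label{thm:upper}
Let $\omega,\tau\in[n]$, $\mu\ge0$ and $\kappa\ge1$. For all instances satisfying \eqref{eq:class}, with any block sizes, an $\epsilon$-solution can be found with probability at least $2/3$
\begin{enumerate}
\item[(i)] in $\tilde O\big(n/\tau+(1+n^{2/3}\omega^{1/3}/\tau)\,\kappa^{1/3}\big)$ rounds;
\item[(ii)] in $\tilde O\big((n/\tau)\,\kappa^{1/3}\big)$ rounds by an oblivious method. Its visited sets may be drawn independently from any sampling of $\tau$ blocks that includes each block with probability $\tau/n$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The rows of $A$ have norm at most $\sqrt\omega$, so $f_\mu(0)\le f^*+\sqrt\omega R$. Let $M=\lceil\log_2(2\sqrt\omega R/\epsilon)\rceil$ and $\rho=1/(18M)$. Starting from $0$, run $M$ stages with accuracies $2^{M-1}\epsilon,\dots,2\epsilon,\epsilon$, each with fresh randomness. Take for $K$ the smallest power of two satisfying \eqref{eq:K}. It serves for every stage, since $\kappa$ decreases as $\epsilon$ grows. All stages succeed with probability at least $5/6$, and they use $O(ML(n/\tau+K))$ rounds.

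(ii) For $\tau=n$, part (i) gives a method with $T=\tilde O(\kappa^{1/3})$ rounds. Simulate each of its rounds by $\lceil(n/\tau)\log(6nT)\rceil$ draws of the sampling. With probability at least $5/6$, each of the $T$ batches visits every block.
\end{proof}

Some comments are in order.
\begin{enumerate}
\item The method knows $f_\mu$ at its output. Taking the best of $O(\log(1/\rho'))$ runs reduces the failure probability to $\rho'$.
\item Between rounds the method solves the entropy maximization problem \eqref{eq:dual}, which costs far more than an iteration of SPCDM. We make no claim about running time.
\item The output need not lie in the ball of radius $R$, whereas that of \cite{KOS} does. The nonzero separable regularizers allowed in \cite{FR} are not covered.
\end{enumerate}

\section{Lower Bounds}\label{sec:lower}

We place an independent random linear system in each block. Groups of $\omega$ blocks are then mixed so that their squared residuals add up in a typical row.

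\subsection{One Gaussian system}

\begin{lem}\label{lem:gauss}
Let $k\ge4$, and let $B\in\R^{k\times k}$ and $c\in\R^k$ have independent standard normal entries. Suppose a randomized method knows $c$, makes at most $k/4$ products with $B$ or $B^T$, and outputs $x$. Then $\Prob(\|Bx-c\|\le\eta)\le2\eta$ for every $\eta>0$.
\end{lem}

\begin{proof}
Let $\zeta$ be standard normal and $\Phi(\theta)=\Prob(|\zeta|\le\theta)$. On $[0,\infty)$ the function $\Phi$ is concave, with $\Phi(0)=0$ and $\Phi(\theta)\le\theta$. For a square standard Gaussian matrix $\Gamma$ and a fixed vector $e$,
\begin{equation}\label{eq:inv}
\|\Gamma^{-1}e\|\ \text{ has the law of }\ \|e\|/|\zeta|
\end{equation}
(see \cite{SST}). Indeed, by rotation it suffices to consider the first column of $\Gamma^{-1}$. Its norm is the reciprocal of the distance from the first row of $\Gamma$ to the span of the other rows.

Fix the method's randomness and let it make the additional product $Bx$, for a total of at most $k/2$. Let $\mathcal T$ consist of $c$ and all the answers. Let $\xi$ be an independent uniform unit vector in $\R^k$, and let $\mathcal S_\theta$ be the event $\|B^{-1}\xi\|\ge1/\theta$. By \eqref{eq:inv}, $\Prob(\mathcal S_\theta)=\Phi(\theta)$. We claim that
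\begin{equation}\label{eq:post}
\Prob(\mathcal S_\theta\mid\mathcal T)\ge\Phi(\theta)/2 .
\end{equation}

Let $\mathcal V$ and $\mathcal U$ be the spans of the vectors multiplied by $B$ and by $B^T$, respectively, and let $\Pi$ denote orthogonal projection. Each answer is a linear measurement of $B$ chosen from earlier answers. By induction on the products, given $\mathcal T$ the matrix $B$ is distributed as a known matrix plus $\Pi_{\mathcal U^\perp}\tilde B\,\Pi_{\mathcal V^\perp}$, where $\tilde B$ is a fresh standard Gaussian matrix.

The subspace $(\mathcal V+B^T\mathcal U)^\perp$ is determined by $\mathcal T$ and has dimension $s\ge k/2$. Let the columns of $W$ be an orthonormal basis of it, and complete $W$ to an orthogonal matrix $[W,W']$. Then $BW=\Pi_{\mathcal U^\perp}\tilde BW$. This is conditionally independent of $BW'$, because $W^T\Pi_{\mathcal V^\perp}W'=0$.

Condition also on $BW'$, and let $Z\in\R^{k\times s}$ be an orthonormal basis of the orthogonal complement of its range. Then $Z^TBW=\Sigma^{1/2}\Gamma$, where $\Gamma$ is an $s\times s$ standard Gaussian matrix and $\Sigma=Z^T\Pi_{\mathcal U^\perp}Z\preceq I$. The matrix $\Sigma$ is almost surely invertible, since $B$ is. For $y=B^{-1}\xi$ we have $Z^T\xi=Z^TBW\,W^Ty$, and so
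\[
\|y\|\ge\|W^Ty\|=\|\Gamma^{-1}\Sigma^{-1/2}Z^T\xi\| .
\]
By \eqref{eq:inv} and the concavity of $\Phi$, the conditional probability of $\mathcal S_\theta$ is at least
\[
\Exp_\xi\,\Phi(\theta\|Z^T\xi\|)\ge\Phi(\theta)\,\Exp_\xi\|Z^T\xi\|^2=\Phi(\theta)\,s/k .
\]
This proves \eqref{eq:post}.

For $X>0$, let $\mathcal A$ be the event that $\|Bx-c\|\le\eta$ and $\|x\|\le X$. It is determined by $\mathcal T$. Let $u$ be a unit left singular vector for the smallest singular value of $B$. On $\mathcal S_\theta$ we have $\|B^Tu\|\le\theta$, so on $\mathcal A\cap\mathcal S_\theta$ we have $|\ve uc|\le\eta+X\theta$. The variable $\ve uc$ is standard normal and independent of $(B,\xi)$. Therefore
\[
\Prob(\mathcal A)\,\Phi(\theta)/2\le\Prob(\mathcal A\cap\mathcal S_\theta)\le\Phi(\theta)\,\Phi(\eta+X\theta).
\]
Divide by $\Phi(\theta)$, let $\theta\to0$, and then let $X\to\infty$.
\end{proof}

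\subsection{A sparse hard family}

All our hard instances have the form $A=\left[\begin{smallmatrix}\tilde A\\-\tilde A\end{smallmatrix}\right]$, $b=\left[\begin{smallmatrix}\tilde b\\-\tilde b\end{smallmatrix}\right]$, where $\tilde Ax=\tilde b$ has a solution of norm at most $R$. Then $f^*=0$ is the global minimum. Let $r(x)$ be the root mean square of the entries of $\tilde Ax-\tilde b$. Clearly $f_0(x)\ge r(x)$. For $\mu>0$, the convexity of $a\mapsto\cosh\sqrt a$ gives
\[
f_\mu(x)\ge\mu\log\cosh(r(x)/\mu)\ge0.4\min\{r(x),r(x)^2/\mu\}.
\]
Since $R^2/\kappa=\epsilon\max\{\epsilon,\mu\}$, in both cases
\begin{equation}\label{eq:rms}
r(x)^2\ge9R^2/\kappa\qquad\Longrightarrow\qquad f_\mu(x)>\epsilon .
\end{equation}

\begin{prop}\label{prop:hard}
Let $\omega'\le\omega$, let $n'\le n$ be a multiple of $\omega'$, and let $k\ge4$ be an integer with $k^3\le2^{-29}\omega'\kappa/n'$. Mark any $n'$ blocks. There is a distribution on instances satisfying \eqref{eq:class}, with all $N_i=k$ and $m\le4n'k$, that has the following property. For any method, the probability that it visits marked blocks at most $n'k/32$ times in total and returns an $\epsilon$-solution is at most $1/4$.
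\end{prop}

\begin{proof}
For $(B,c)$ as in Lemma~\ref{lem:gauss}, let $\mathcal G$ be the event that both the operator norm $\|B\|$ and $\|B^{-1}c\|$ are at most $8\sqrt k$. The first condition fails with probability at most $1/4$, because $\Exp\|B\|\le2\sqrt k$. By \eqref{eq:inv}, the second fails with probability at most $\Exp\|c\|/(8\sqrt k)\le1/8$. So $\Prob(\mathcal G)\ge1/2$.

For each marked block draw $(B_i,c_i)$ independently from the Gaussian law conditioned on $\mathcal G$. The other blocks are zero. Let $M$ be the power of two in $[\omega'k,2\omega'k)$, and take $\omega'k$ columns of a Hadamard matrix of order $M$. They form a matrix $\mathcal H$ with entries $\pm1$ and $\mathcal H^T\mathcal H=MI$. Split the marked blocks into groups of size $\omega'$, and give each group its own $M$ rows of $\tilde A$. On the rows of a group $I$, define
\[
\tilde Ax-\tilde b=\frac1{8k}\,\mathcal H\,\big(B_ix^{(i)}-\alpha c_i\big)_{i\in I},\qquad\alpha=\frac R{8\sqrt{n'k}} .
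\]
Every row meets at most $\omega'$ blocks, and $\|A_{ji}\|\le\sqrt k\,\|B_i\|/(8k)\le1$. The point with marked blocks $\alpha B_i^{-1}c_i$ and other blocks zero solves the system and has norm at most $R$. Also,
\begin{equation}\label{eq:sum}
r(x)^2=\frac{\omega'}{64k^2n'}\sum_{i\text{ marked}}\|B_ix^{(i)}-\alpha c_i\|^2 .
\end{equation}

Let $x$ be the output and $\eta=1/64$. Call a marked block \emph{lucky} if it is visited at most $k/8$ times and $\|B_ix^{(i)}-\alpha c_i\|\le\alpha\eta$. A visit to block $i$ can be simulated with two products, one with $B_i$ and one with $B_i^T$. Treat the other blocks as internal randomness, and abort the simulation before the number of visits to $i$ exceeds $k/8$. Lemma~\ref{lem:gauss}, applied to $x^{(i)}/\alpha$, shows that block $i$ is lucky with probability at most $2\eta/\Prob(\mathcal G)\le1/16$. By Markov's inequality, with probability at least $3/4$ fewer than $n'/4$ blocks are lucky.

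Suppose this happens and marked blocks are visited at most $n'k/32$ times. Then at most $n'/4$ of them are visited more than $k/8$ times. At least $n'/2$ terms in \eqref{eq:sum} thus exceed $\alpha^2\eta^2$, and
\[
r(x)^2\ge\frac{\omega'\alpha^2\eta^2}{128k^2}=\frac{2^{-25}\omega'R^2}{n'k^3}\ge\frac{16R^2}\kappa .
\]
By \eqref{eq:rms}, $x$ is not an $\epsilon$-solution.
\end{proof}

\begin{thm}[Lower bounds]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\omega,\tau\in[n]$, $\mu\ge0$ and $\kappa\ge2^{35}$. Suppose a randomized method uses at most $T$ rounds and returns an $\epsilon$-solution with probability at least $2/3$ on every instance that satisfies \eqref{eq:class}, has a global minimizer of norm at most $R$, and has $N_i\le\kappa^{1/3}$ and $m\le4n\kappa^{1/3}$. Then
\[
T\ge c_0\Big(\frac n\tau+\kappa^{1/3}+\frac{n^{2/3}\omega^{1/3}}\tau\,\kappa^{1/3}\Big).
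\]
If the method is oblivious, then $T\ge c_0(n/\tau)\kappa^{1/3}$.
\end{thm}

\begin{proof}
It suffices to bound $T$ from below by a constant multiple of each term.

\emph{First term.} Take blocks of size one and $\tilde Ax-\tilde b=\pm x^{(i)}-R$, where $i$ and the sign are uniformly random. All answers are zero until block $i$ is visited, which happens with probability at most $\tau T/n$. Otherwise the output does not depend on the sign, and $r(x)\ge R$ for at least one sign. By \eqref{eq:rms}, $2/3\le1/2+\tau T/n$.

\emph{Second term.} Use Proposition~\ref{prop:hard} with $n'=\omega'=1$ and $k=\lfloor(2^{-29}\kappa)^{1/3}\rfloor\ge4$. The marked block is visited at most once per round, so $T>k/32$.

\emph{Third term.} Let $k=\lfloor(2^{-29}\omega\kappa/n)^{1/3}\rfloor$. If $k<4$, this term is $O(n/\tau)$. Otherwise use Proposition~\ref{prop:hard} with $\omega'=\omega$ and $n'=\omega\lfloor n/\omega\rfloor\ge n/2$. It gives $\tau T>nk/64$.

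\emph{Oblivious methods.} Take $k$ as for the second term. Some block has at most $\tau T/n$ visits in expectation; mark it alone. If $\tau T/n\le k/128$, it is visited more than $k/32$ times with probability at most $1/4$. The success probability is then at most $1/2$, a contradiction.
\end{proof}

We have not tried to optimize the constants. Large blocks are unavoidable in Theorem~\ref{thm:lower}, since the whole matrix can be read in $\lceil n/\tau\rceil\max_iN_i$ rounds.

\section{Applications}\label{sec:apps}

\subsection{L-infinity regression}

Minimizing $\|\tilde Ax-\tilde b\|_\infty$ is the case $\mu=0$, with $\kappa=(R/\epsilon)^2$. Theorem~\ref{thm:upper} solves it in
\[
\tilde O\Big(\frac n\tau+\Big(1+\frac{n^{2/3}\omega^{1/3}}\tau\Big)\Big(\frac R\epsilon\Big)^{2/3}\Big)
\]
rounds. The hard instances of Section~\ref{sec:lower} are regression problems with zero optimal residual, so under the conditions of Theorem~\ref{thm:lower} this bound is nearly tight already for consistent systems.

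\subsection{Logarithm of the exponential loss}

The AdaBoost objective of \cite{FR} is $f_1$ with $b=0$, once the labels are absorbed into the rows of $A$. For $\epsilon\le1$ we have $\kappa=R^2/\epsilon$. With $\tau=n$, Theorem~\ref{thm:upper} comes within $\epsilon$ of the best predictor of norm at most $R$ in $\tilde O((R^2/\epsilon)^{1/3})$ rounds, for every $\omega$ and whether or not the loss has a minimizer. The matching lower bound uses $b\ne0$. It therefore applies to the version of the problem in which example $j$ has an initial weight $e^{-b_j}$.

\end{document}
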